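# Dynamic Inversion Stabilized Control with Matching Upper and Lower Ultimate Bounds for a Class of Strongly Monotone Uncertain MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan, Du and Cai stabilized multi-input multi-output (MIMO) systems with matched time-varying uncertainty by dynamic inversion with a first-order filter of time constant $\epsilon$. They proved an ultimate bound of order $\sqrt\epsilon$. In this paper the filter is redefined without changing the direct gain of the controller. The state is measured, the uncertainty is Lipschitz in the state and strongly monotone in the input, and a lower bound on the monotonicity constant is known. Under the original assumptions the bound becomes $O(\epsilon^2)$. More generally, suppose that the input holding the plant at rest has log-convex derivative bounds $M_k$. Then, for small $\epsilon$, the global ultimate bound is $\Phi(C\epsilon)$, where $\Phi(r)=\min_kM_kk^kr^{k+1}$. In the analytic case this is $\exp(-\Theta(\epsilon^{-1/2}))$. If the uncertainty is also Lipschitz in the input, the noise gain is $O(1/\epsilon)$ and delays up to $c\epsilon$ are tolerated, uniformly in the filter order. Two lower bounds for deterministic causal controllers show that only the constant inside $\Phi$ can be improved. The first covers controllers with noise gain $O(1/\epsilon)$. The second covers all controllers that use samples with period of order $\epsilon$, and is proved on a scalar integrator with an uncertain time-varying gain.

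## I. Introduction

High-gain feedback suppresses uncertainties in both state and input without identifying them. In practice the gain is limited by sensor noise, delay and sampling, so a time-varying uncertainty leaves a residual error. It is therefore important to know how small this error can be made with the gain that is available.

This question is studied here for a class containing the plants of Quan, Du and Cai [1]. Their Theorem 2 shows that additive-state-decomposition dynamic inversion with the filter $Q=1/(\epsilon s+1)$ gives an ultimate bound of order $\sqrt\epsilon$. They also observe that decreasing $\epsilon$ reduces the tolerance to delay. Three lines of related work are recalled.

The first is proportional-integral (PI) control. A PI form of approximate dynamic inversion is treated by singular perturbations in [2]. Global regulation by extended PID control is established in [3], and exact PI and PID gain regions for strongly monotone non-affine MIMO plants are found in [4]. The last two works concern time-invariant plants and constant set points.

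The second is the disturbance observer. Additional integrators are known to improve rejection and to increase the sensitivity to noise [5]. Robustly stable filters with internal models are designed for linear plants in [6]. Semiglobal practical stabilization of nonlinear MIMO plants is obtained in [7], and the choice of bandwidth under noise is analyzed in [8]. These analyses keep the order fixed. An internal model of growing order is used in [9], for periodic signals of known period.

The third is sliding mode control, which can be exact when measurements are continuous and free of noise. For a fixed number of bounded derivatives, the accuracy of differentiation under noise or sampling is well understood [10], [11]. Lower bounds for sampled causal controllers are also available at fixed order [12].

The exponents obtained below for each fixed order are the ones familiar from this literature. The contribution is a global result for non-affine plants with the sharp dependence on the order. The stability condition, the noise gain bound and the guaranteed delay margin are independent of the number of integrators. That number can therefore grow as $\epsilon\to0$, which gives the bound $\Phi(C\epsilon)$ for every log-convex smoothness class. The same function $\Phi$ is then shown to limit nonlinear and discontinuous controllers. In particular, for analytic disturbances and sampling period $\tau$, any time-varying gain uncertainty makes the optimal error $\exp(-\Theta(\tau^{-1/2}))$ on an integrator, whereas a known gain allows $\exp(-c/\tau)$.

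Several ideas are borrowed. The controller structure is that of [1], and the stability proof is a small-gain argument. Approximating a derivative by a causal operator of limited norm is Stechkin's problem [13]. The noise lower bound uses indistinguishable signals, as in [11], [12]. The sampling lower bound adapts the resisting-oracle method of [14]. That multiplicative uncertainty limits control is also the theme of [15], in a stochastic setting.

## II. Problem Formulation and Smoothness Classes

### A. Problem Formulation

Consider
$$\dot x=A_0x+Bf(t,x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
where $A_0,B$ are known and $f$ is unknown. The controller receives a measurement $y$ of $x$. Euclidean and induced matrix norms are written $|\cdot|$.

**Assumption 1.** The pair $(A_0,B)$ is stabilizable and $\operatorname{rank}B=m$.

**Assumption 2.** The function $f$ is locally bounded, measurable in $t$ and continuous in $(x,u)$. For some $\mu,L>0$,
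$$(u-u')^T\big(f(t,x,u)-f(t,x,u')\big)\ge\mu|u-u'|^2,\qquad |f(t,x,u)-f(t,x',u)|\le L|x-x'|.$$
There is a locally Lipschitz function $u_*$, the *trim input*, with $f(t,0,u_*(t))=0$.

The next assumption is needed only when $y\ne x$.

**Assumption 3.** $|f(t,x,u)-f(t,x,u')|\le\bar\mu|u-u'|$.

**Remark 1.** In [1], $f=h(t,u)+\sigma(t,x)$. The hypotheses there imply Assumptions 1–3 with $\mu=\underline l_{h_u}$, $\bar\mu=\overline l_{h_u}$ and $L=l_{\sigma_x}$. The rank condition is needed to define the controller of [1]. The map $h(t,\cdot)$ is a diffeomorphism, so $u_*$ exists, and $|u_*|\le\delta_\sigma/\mu$. Differentiating $h(t,u_*)+\sigma(t,0)=0$ gives
$$|\dot u_*|\le\Gamma/\mu,\qquad \Gamma=l_{h_t}\delta_\sigma/\mu+d_\sigma .\tag{2}$$
The ultimate bound of [1] is of order $\sqrt\epsilon\,\Gamma$.

For a signal $w$, let $\|w\|_\infty$ be the essential supremum of $|w|$, and let $\|w\|_a$ be its essential upper limit as $t\to\infty$. If a stable proper transfer matrix $R$ has impulse response $R(\infty)\delta+\varphi$, put
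$$\|R\|_1=|R(\infty)|+\int_0^\infty|\varphi|\,dt.$$
This norm is submultiplicative, and $\|Rw\|_a\le\|R\|_1\|w\|_a$ for locally bounded $w$. Also $\|1/(s+\omega)\|_1=1/\omega$ and $\|s/(s+\omega)\|_1=2$.

Fix $K$ such that $A=A_0+BK^T$ is Hurwitz, and fix $W$ with $WB=I_m$. Define
$$H=(sI-A)^{-1}B,\quad H_1=sH,\quad H_2=HW(sI-A),\quad g=\|H_1\|_1,\quad \ell=L+|K|.$$

### B. Smoothness Classes

Let $\mathcal I$ be a nonempty set of consecutive positive integers, finite or infinite. Let $M=(M_k)_{k\in\mathcal I}$ be positive and log-convex, meaning that $M_k/M_{k-1}$ is nondecreasing. The class $\mathcal U(M)$ consists of the trim inputs such that, for all $k\in\mathcal I$, the derivative $u_*^{(k-1)}$ is Lipschitz and $\|u_*^{(k)}\|_\infty\le M_k$. Put
$$\Phi(r)=\min_{k\in\mathcal I}M_kk^kr^{k+1},\qquad r>0.\tag{3}$$
The sequence $M_k$ decays at most geometrically, so the minimum is locally over finitely many $k$. Hence $\Phi$ increases continuously from $0$ to $\infty$. Since $\lambda\Phi(r)\le\Phi(\lambda r)$ for $\lambda\ge1$, with the reverse inequality for $\lambda\le1$, constant factors can be moved inside $\Phi$.

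By (2), the plants of [1] correspond to $\mathcal I=\{1\}$. Only $u_*$ has to be smooth. For example, if $f=h(t,u-d(t))+\sigma(t,x)$ with $h(t,0)=\sigma(t,0)=0$, then $u_*=d$, while $h$ and $\sigma$ may be nonsmooth and may vary arbitrarily fast in time.

## III. Dynamic Inversion Stabilized Control with a Filter of Arbitrary Order

This section introduces a family of filters whose gains are bounded independently of their order. The filters are then placed in the dynamic inversion loop, and the ultimate bound is derived.

### A. Filter Redefinition

For positive $\omega_0,\dots,\omega_N$, let
$$S(s)=\prod_{j=0}^N\frac{s}{s+\omega_j},\qquad D(s)=s\big(1-S(s)\big),\qquad Q(s)=\frac1{1+\epsilon sS(s)}.\tag{4}$$
The empty product $S=1$ gives the filter of [1]. Estimating factor by factor yields only $\|S\|_1\le2^{N+1}$. The following lemma removes this growth.

**Lemma 1.** Let $\Pi=\prod_{j=1}^Ns/(s+\omega_j)$ and $F=s(1-\Pi)$. Then $\|F\|_1\le25\sum_{j=1}^N\omega_j$. If $25\sum_{j=1}^N\omega_j\le\omega_0$, then
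$$\|S\|_1\le3,\qquad\|D\|_1\le4\omega_0.\tag{5}$$

*Proof.* For $N=0$ one has $F=0$. Otherwise, rescale time so that $\sum_{j=1}^N\omega_j=1$.

For $\operatorname{Re}s\ge0$, the $j$th factor of $\Pi$ has modulus at most $1$ and differs from $1$ by at most $\omega_j/|s|$. Hence the product $\Pi_j$ of the first $j$ factors satisfies $|1-\Pi_j|\le\min(2,1/|s|)$. Telescoping gives $F=\sum_j\omega_j\Pi_j$, so also $|F-1|\le\min(2,1/|s|)$.

Let $\varphi$ be the impulse response of $F-1$. Plancherel's theorem and the identity
$$\int_{\mathbb R}\min(a,b/|\omega|)^2d\omega=4ab\tag{6}$$
give $\int_0^\infty\varphi^2\le4/\pi$. Thus $\int_0^1|\varphi|<1.2$.

To estimate the tail, use
$$F'=1-\Pi-\Pi\sum_j\frac{\omega_j}{s+\omega_j}.$$
Let $\operatorname{Re}s=\alpha\in(0,1]$ and $\lambda=\sum_j\omega_j/|s+\omega_j|^2$. Since $|s/(s+\omega_j)|^2\le1-2\alpha\omega_j/|s+\omega_j|^2$, it follows that $|\Pi|\le e^{-\alpha\lambda}$. By the Cauchy–Schwarz inequality, the last term of $F'$ has modulus at most $\sqrt\lambda\,e^{-\alpha\lambda}\le(2e\alpha)^{-1/2}$. It is also at most $1/|s|$. Therefore
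$$|F'(s)|\le\min\left(\tfrac52\alpha^{-1/2},\ 2/|s|\right).$$
Since $-F'$ is the Laplace transform of $t\varphi(t)$, Plancherel's theorem and (6) give
$$\int_0^\infty t^2\varphi^2e^{-2\alpha t}dt\le\frac{10}{\pi}\alpha^{-1/2}.$$
Take $\alpha=1/(2T)$ with $T\ge1$. On $[T,2T]$ one has $te^{-\alpha t}\ge Te^{-1/2}$, so
$$\int_T^{2T}|\varphi|\le(10e/\pi)^{1/2}2^{1/4}T^{-1/4}\le3.5\,T^{-1/4}.$$
Summing over $T=1,2,4,\dots$ yields $\|F\|_1\le1+1.2+3.5/(1-2^{-1/4})<25$.

Finally, (5) follows from
$$S=\frac{s-F}{s+\omega_0},\qquad D=\frac{s}{s+\omega_0}(\omega_0+F).\qquad\square$$

### B. Dynamic Inversion Control

The controller is
$$u=-\frac{Q}{1-Q}W(sI-A)y=-\frac1\epsilon\prod_{j=0}^N\Big(1+\frac{\omega_j}s\Big)\Big(W-\frac{WA}s\Big)y.\tag{7}$$
Let $C_o$ be the output matrix of [1] and $G$ the nominal model used there. For $W=(C_o^TB)^{-1}C_o^T$ one has $W(sI-A)=G^{-1}C_o^T$, so (7) is the control law of [1] with the filter (4). Its direct gain is $-W/\epsilon$ for every $S$.

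The controller is realized as a cascade of PI stages with arbitrary initial states:
$$z=z^0+Wy-\int_0^tWAy,\qquad q_0=-z/\epsilon,\qquad \dot\zeta_j=\omega_jq_j,\qquad q_{j+1}=q_j+\zeta_j,\qquad u=q_{N+1}.$$

Write $\simeq$ for equality up to an exponentially decaying free response that is linear in the initial data. Since $\dot\zeta_j=\omega_j(q_{j+1}-\zeta_j)$, the $\zeta_j$ are the states of a stable system driven by $u$. Consequently $q_0\simeq Su$ and $\sum_j\dot\zeta_j\simeq Du$.

Put $\nu=y-x$, $v=f(t,x,u)-K^Tx$ and $\hat z=z-W\nu$. Then $\hat z$ is absolutely continuous, and
$$\dot x=Ax+Bv,\qquad\dot{\hat z}=v-WA\nu,\qquad u+W\nu/\epsilon=\sum_j\zeta_j-\hat z/\epsilon .$$
The first two equations give $x\simeq H_1\hat z+HWA\nu$. The closed loop therefore satisfies
$$\epsilon\frac d{dt}\big(u+W\nu/\epsilon\big)\simeq-v+\epsilon Du+WA\nu,\qquad x\simeq-\epsilon H_1Su-H_2\nu.\tag{8}$$
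All the added integrators enter through $D$ and $S$, which Lemma 1 controls.

### C. Performance Analysis

The parameters are chosen to satisfy
$$0<\epsilon\le\epsilon_0=\frac{\mu}{12\ell g},\qquad\omega_0=\frac\mu{16\epsilon},\qquad\sum_{j=1}^N\omega_j\le\frac\mu{400\epsilon}.\tag{9}$$

**Theorem 1.** Suppose that Assumptions 1–2 hold and that the controller (7) satisfies (9) with $N\ge1$. Put
$$\Delta=\min_{1\le k\le N}\frac{\|u_*^{(k)}\|_a}{\omega_1\cdots\omega_k},$$
where $k$ is omitted if $u_*$ has no locally Lipschitz derivative of order $k-1$. In each case below, solutions exist on $[0,\infty)$ for all initial states.

i) If $y=x$, then
$$\|x\|_a\le6g\,\epsilon\Delta,\qquad\|u-u_*\|_a\le\Delta .$$

ii) Let Assumption 3 hold. If a bounded measurable noise $\nu$ is added to the measurement, the resulting solution $(x_\nu,u_\nu)$ and the solution in i) satisfy
$$\|x_\nu-x\|_a\le C\|\nu\|_a,\qquad\|u_\nu-u\|_a\le C\|\nu\|_a/\epsilon .$$

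iii) Let Assumption 3 hold. If $y(t)=x(t-\tau(t))$ with a measurable delay $0\le\tau(t)\le\min(t,c\epsilon)$, then $\|x\|_a\le C\epsilon\Delta$.

The constants $c,C>0$ depend only on $A_0,B,K,W,\mu,\bar\mu,L$. They are independent of $\epsilon$, $N$ and the $\omega_j$.

*Proof.* See Appendix A.

**Corollary 1.** Suppose that Assumptions 1–2 hold, $u_*\in\mathcal U(M)$ and $\epsilon\le\epsilon_0$. Put $r=400\epsilon/\mu$. Let $N$ be a minimizing index in (3), take $\omega_0$ from (9), and let $\omega_1=\dots=\omega_N=1/(Nr)$. Then Theorem 1 holds with $\Delta\le\Phi(r)/r$. In particular, for $y=x$,
$$\|x\|_a\le\frac{3g\mu}{200}\,\Phi\!\left(\frac{400\epsilon}\mu\right).$$

*Proof.* Condition (9) holds, and $\Delta\le M_N(Nr)^N$. $\square$

The two shortest filters can be compared directly with [1].

**Proposition 1.** Suppose that Assumptions 1–2 hold and $y=x$.

i) For $S=1$ and $\epsilon\ell g<\mu$,
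$$\|x+\epsilon H\dot u_*\|_a\le\epsilon^2\,\frac{g(1+\ell\|H\|_1)}{\mu-\epsilon\ell g}\,\|\dot u_*\|_a .$$

ii) For $S=1$, under the hypotheses of [1, Theorem 2] and on its whole range of $\epsilon$, one has $\|x\|_a\le C\epsilon\|\Gamma\|_a$ with $C$ independent of $\epsilon$.

iii) For $S=s/(s+\omega_0)$ satisfying (9), one has $\|x\|_a\le30g\epsilon^2\|\dot u_*\|_a/\mu$. For the plants of [1], this is at most $30g\epsilon^2\|\Gamma\|_a/\mu^2$.

*Proof.* See Appendix A.

**Remark 2.** The matrix $H$ has full column rank on the imaginary axis. By i), a sinusoidal trim input therefore gives the filter of [1] an error of exact order $\epsilon$. The higher rates require the change of filter.

**Remark 3.** The proof shows that initial data contribute an exponentially decaying term proportional to their norm, so the bounds are uniform on bounded sets of initial states. The constants of this transient may depend on the filter. Theorem 1 gives $x\to0$ whenever $\dot u_*\to0$, and the convergence is exponential if $u_*$ is constant. Unlike the filter of [1], the new filter uses a lower bound on the input gain. Any positive lower bound may serve as $\mu$. The numerical constants have not been optimized.

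| | **Procedure** |
|---|---|
| *Step 1* | Find $K$ making $A_0+BK^T$ Hurwitz, and a left inverse $W$ of $B$. |
| *Step 2* | Select $\epsilon\le\epsilon_0$ from the permitted noise gain or the expected delay. |
| *Step 3* | Select $N$ and $\omega_0,\dots,\omega_N$ by Corollary 1. |
| *Step 4* | Implement (7) as a cascade of PI stages. |

## IV. Lower Bounds

The controllers in this section are deterministic and causal. They may be nonlinear, discontinuous, time-varying or infinite-dimensional, and they may depend on $M$.

### A. An Uncertain MIMO System with Noisy Measurements

Let $(A_0,B)$ be any pair satisfying Assumption 1, and consider
$$\dot x=A_0x+\mu B(u-u_*(t)),\qquad y=x+\nu .\tag{10}$$
Write $y=x_u+y_0$, where $x_u(t)=\mu\int_0^te^{A_0(t-t')}Bu(t')dt'$. The signal $y_0$ does not depend on $u$. The controller is only required to make the loop well posed: $u$ is locally integrable, and its restriction to each $[0,T]$ is determined by that of $y_0$.

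Its *noise gain* is at most $\kappa$ if $\|u_\nu-u\|_a\le\kappa\|\nu\|_\infty$ for all $u_*\in\mathcal U(M)$, all $x(0)$ and all bounded $\nu$. Here $u_\nu$ and $u$ are the inputs with and without noise.

**Theorem 2.** There are $c,r_0>0$, depending only on $A_0,B,K,W,\mu$, such that the following holds for every $M$, every $0<r\le r_0$ and every well-posed controller for (10).

i) For some bounded $u_*\in\mathcal U(M)$, some $x(0)$ and some noise with $\|\nu\|_\infty\le\Phi(r)$,
$$\|x\|_a\ge c\,\Phi(r),\qquad\|u-u_*\|_a\ge c\,\Phi(r)/r.$$

ii) If the noise gain is at most $1/r$, then for some bounded $u_*\in\mathcal U(M)$ and some $x(0)$, the noise-free solution satisfies $\|x\|_a\ge\Phi(cr)$.

*Proof.* See Appendix B.

**Remark 4.** Part ii) matches Corollary 1, whose controller has noise gain $O(1/\epsilon)$. It also shows that exact rejection on $\mathcal U(M)$ requires infinite noise gain. Part i) places no restriction on the gain. With $\epsilon=\mu r/400$ and noise level $\Phi(r)$, Theorem 1 gives $\|x\|_a\le C\Phi(r)$ and $\|u-u_*\|_a\le C\Phi(r)/r$. Thus, at a known small noise level, no well-posed controller improves either worst-case error by more than a constant factor.

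### B. An Uncertain SISO System with Sampled Measurements

Consider next
$$\dot x=b(t)\big(u-u_*(t)\big),\qquad x(0)=0,\qquad\mu\le b(t)\le\bar\mu ,\tag{11}$$
which satisfies Assumptions 1–3. A *sampled controller* is any rule that selects an integrable input on $[i\tau,(i+1)\tau)$ from the exact values $x(0),x(\tau),\dots,x(i\tau)$. There is no noise and no restriction on the gain.

**Theorem 3.** Let $\bar\mu>\mu$. There is $c>0$, depending only on $\bar\mu/\mu$, with the following property. For every $M$, every $\tau>0$ and every sampled controller, some piecewise constant $b$ and some bounded $u_*\in\mathcal U(M)$ make the solution of (11) satisfy
$$\|x\|_a\ge\frac\mu4\,\Phi(c\tau).$$

*Proof.* See Appendix C.

**Remark 5.** Holding the last sample is a delay of at most $\tau$. For small $\tau$, Theorem 1 iii) and Corollary 1 with $\epsilon$ proportional to $\tau$ therefore give the matching bound $\Phi(C\tau)$ under Assumptions 1–3.

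The gain in Theorem 3 may switch at every sample, which [1] does not allow. For $\mathcal I=\{k\}$ with $k$ fixed, a constant gain suffices. The trim inputs $\pm M_k(\tau/2\pi)^k\cos(2\pi t/\tau)$ give identical samples, and states whose difference has amplitude of order $\tau^{k+1}$.

**Remark 6.** The factor $k^k$ in Theorem 3 is caused by the gain uncertainty. Suppose that $b$ is a known constant. The samples then determine $U(t)=\int_0^tu_*$ at the sampling times. Let $p_i$ be the polynomial of degree at most $k$ interpolating $U$ at the last $k+1$ of these times, and apply $u=\dot p_i-x(i\tau)/(b\tau)$. On the next interval $|p_i-U|\le M_k\tau^{k+1}$, so $\|x\|_a\le2bM_k\tau^{k+1}$ for any chosen $k\in\mathcal I$.

## V. An Application: Standard Smoothness Classes

The Gevrey class of index $\gamma\ge0$ has $M_k=M_0(k!)^\gamma a^{-k}$ for all $k\ge1$. The case $\gamma=1$ contains the functions bounded by $M_0$ and analytic in the strip $|\operatorname{Im}t|<a$. The case $\gamma=0$ covers bounded band-limited signals. From $(k/e)^k\le k!\le k^k$ one obtains $\log(1/\Phi(r))=\Theta(r^{-1/(1+\gamma)})$ as $r\to0$.

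The preceding results give the following optimal orders.

| Trim input | Ultimate bound at noise gain $1/\epsilon$, or for (11) at sampling period $\epsilon$ | Input error at noise level $\bar\nu$ |
|---|---|---|
| Bounded derivative, as in [1] | $\epsilon^2$ | $\bar\nu^{1/2}$ |
| Bounded $k$th derivative | $\epsilon^{k+1}$ | $\bar\nu^{k/(k+1)}$ |
| Gevrey of index $\gamma$ | $\exp(-\Theta(\epsilon^{-1/(1+\gamma)}))$ | $\bar\nu\log^{1+\gamma}(1/\bar\nu)$ |
| Analytic in a strip | $\exp(-\Theta(\epsilon^{-1/2}))$ | $\bar\nu\log^2(1/\bar\nu)$ |

One filter attains all the finite orders and the analytic rate without knowledge of the class. Take
$$N=\lceil\epsilon^{-1/2}\rceil,\qquad\omega_j=\frac\mu{800\epsilon}\Big(\frac1{j(j+1)}+\frac1N\Big),\quad 1\le j\le N.$$
These values satisfy the sum condition in (9). If $u_*^{(k)}$ is bounded for a fixed $k$, the first summand gives $\Delta=O(\epsilon^k)$. The second summand gives $\omega_j\ge c\epsilon^{-1/2}$. In the analytic case, choosing $k=\lfloor c'\epsilon^{-1/2}\rfloor$ in the definition of $\Delta$, with $c'$ small, then yields $\Delta\le M_0e^{-k}$.

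## VI. Conclusion

Dynamic inversion has been studied for matched uncertainties that are Lipschitz in the state and strongly monotone in the input. Three results were obtained: (i) filters of arbitrary order with a common stability condition; (ii) the ultimate bound $\Phi(C\epsilon)$ for log-convex classes of trim inputs, which replaces $\sqrt\epsilon$ by $\epsilon^2$ for the plants of [1]; (iii) lower bounds with the same function $\Phi$, under noise for every pair satisfying Assumption 1, and under sampling for an integrator with uncertain time-varying gain. The best constant inside $\Phi$ has not been determined.

## Appendix A: Proofs of Theorem 1 and Proposition 1

Let $(\bar x,\bar u)$ be either $(0,u_*)$ or a closed-loop solution with $y=x$. In the first case put $\rho=S\dot u_*$ and $\chi=H\rho$. In the second put $\rho=0$ and $\chi=0$. Define
$$\tilde x=x-\bar x,\qquad\tilde u=u-\bar u,\qquad w=\tilde u+W\nu/\epsilon .$$
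Since $\dot u_*-Du_*\simeq S\dot u_*$ and $H_1Su_*\simeq HS\dot u_*$, equation (8) gives in both cases
$$\epsilon\dot w\simeq-\big[f(t,x,u)-f(t,\bar x,\bar u)\big]+K^T\tilde x+\epsilon D\tilde u+WA\nu-\epsilon\rho,\tag{12}$$
$$\tilde x\simeq-\epsilon H_1S\tilde u-H_2\nu-\epsilon\chi .\tag{13}$$

**Lemma 2.** Let Assumptions 1–2 hold and let $\nu$ be bounded. Unless $\nu=0$, let Assumption 3 hold too. Suppose that
$$\eta=\mu-\epsilon\|D\|_1-\epsilon\ell g\|S\|_1>0 .$$
Then solutions are global, and
$$\begin{aligned}\eta\|\tilde u\|_a&\le\epsilon\|\rho\|_a+\epsilon\ell\|\chi\|_a+c_1\|\nu\|_a/\epsilon,\\ \|\tilde x\|_a&\le\epsilon g\|S\|_1\|\tilde u\|_a+\epsilon\|\chi\|_a+\|H_2\|_1\|\nu\|_a,\end{aligned}\tag{14}$$
where $c_1=(\mu+\bar\mu)|W|+\epsilon(\ell\|H_2\|_1+|WA|)$. The terms in $\nu$ are absent when $\nu=0$.

*Proof.* Local solutions exist by Carathéodory's theorem. Add and subtract $f(t,\bar x,\bar u+w)$ in the bracket in (12). The assumptions give
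$$|f(t,x,u)-f(t,\bar x,\bar u+w)|\le L|\tilde x|+\bar\mu|W||\nu|/\epsilon,$$
$$w^T\big[f(t,\bar x,\bar u+w)-f(t,\bar x,\bar u)\big]\ge\mu|w|^2 .$$
Hence, almost everywhere and up to the norm of a free response,
$$\epsilon\frac d{dt}|w|\le-\mu|w|+\ell|\tilde x|+\epsilon|D\tilde u|+\epsilon|\rho|+\big(\bar\mu|W|/\epsilon+|WA|\big)|\nu|.\tag{15}$$

For small $\alpha>0$ define
$$[w]_t=\operatorname*{ess\,sup}_{0\le t'\le t}e^{-\alpha(t-t')}|w(t')|.$$
Let $\|R\|_{1,\alpha}$ be defined like $\|R\|_1$, with the weight $e^{\alpha t}$ in the integral. Then $[Rw]_t\le\|R\|_{1,\alpha}[w]_t$, and $\|R\|_{1,\alpha}\to\|R\|_1$ as $\alpha\to0$. Integrating (15) yields
$$(\mu-\epsilon\alpha)[w]_t\le\ell[\tilde x]_t+\epsilon\|D\|_{1,\alpha}[\tilde u]_t+\epsilon[\rho]_t+\big(\bar\mu|W|/\epsilon+|WA|\big)[\nu]_t+O(e^{-\alpha t}).$$

Now use $[\tilde u]_t\le[w]_t+|W|[\nu]_t/\epsilon$ and bound $[\tilde x]_t$ by (13). This proves the *weighted form* of (14), in which $[\cdot]_t$ replaces $\|\cdot\|_a$. Its coefficients tend to those of (14) as $\alpha\to0$, and it has an additional term $O(e^{-\alpha t})$ proportional to the initial data.

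For small $\alpha$, the coefficient replacing $\eta$ is positive. Thus $x$ and $u$ are bounded on bounded intervals. So are the controller states, which are iterated integrals of $y$. Solutions are therefore global. Finally, $\limsup_{t\to\infty}[w]_t=\|w\|_a$ for every locally bounded signal. Letting $t\to\infty$ and then $\alpha\to0$ proves (14). $\square$

*Proof of Theorem 1.* By (5) and (9), $\eta\ge\mu-\mu/4-\mu/4=\mu/2$.

i) Take $(\bar x,\bar u)=(0,u_*)$, and let $k$ attain the minimum in $\Delta$. Let $S_k$ be $S$ with the factors $j=1,\dots,k$ removed. Lemma 1 gives $\|S_k\|_1\le3$. Moreover,
$$\rho\simeq S_k\frac{s}{\prod_{j=1}^k(s+\omega_j)}u_*^{(k)},\qquad\chi\simeq H_1S_k\frac{1}{\prod_{j=1}^k(s+\omega_j)}u_*^{(k)} .$$
Therefore
$$\|\rho\|_a\le6\omega_1\Delta,\qquad\|\chi\|_a\le3g\Delta .\tag{16}$$
By (14) and (9),
$$\|\tilde u\|_a\le\frac2\mu(6\epsilon\omega_1+3\epsilon\ell g)\Delta\le\Delta,\qquad\|x\|_a\le3\epsilon g\Delta+3\epsilon g\Delta .$$

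ii) Apply (14) with the noise-free solution as $(\bar x,\bar u)$. Since $\epsilon\le\epsilon_0$, the number $c_1$ is bounded in terms of the stated data.

iii) The closed loop is a globally Lipschitz delay equation, so its solutions are global. Take $(\bar x,\bar u)=(0,u_*)$ and $\nu(t)=x(t-\tau(t))-x(t)$. The weighted form of (14) uses only local boundedness of $\nu$. For small $\alpha$ it gives
$$Y_t:=[x]_t/\epsilon+[\tilde u]_t\le C_1\big(\epsilon[\rho]_t+[\chi]_t+[\nu]_t/\epsilon\big)+O(e^{-\alpha t}).$$
Also,
$$|\dot x|\le(|A_0|+L|B|)|x|+\bar\mu|B||\tilde u|\le C_2\big(|x|/\epsilon+|\tilde u|\big).$$
The constants $C_1,C_2$ depend only on the stated data. If $\tau(t)\le c\epsilon$ and $e^{\alpha c\epsilon}\le2$, then $[\nu]_t\le2c\epsilon C_2Y_t$. For $c=1/(4C_1C_2)$, the term in $\nu$ is at most $Y_t/2$ and can be moved to the left. Letting $t\to\infty$ and using (16) completes the proof. $\square$

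*Proof of Proposition 1.* Take $(\bar x,\bar u)=(0,u_*)$.

i) Here $D=0$, $\rho=\dot u_*$ and $\chi=H\dot u_*$. By (13), $\|x+\epsilon\chi\|_a\le\epsilon g\|\tilde u\|_a$. The first inequality of (14) gives the claim.

ii) The condition in [1] is $\epsilon\big(\gamma_1+2(\gamma_2+l_{\sigma_t})^2/\gamma_0\big)<\mu$. Its constants satisfy
$$P>0,\qquad PA+A^TP\le-\gamma_0I,\qquad\gamma_1\ge2\ell|B|,\qquad\gamma_2\ge|P||B|+\ell|A|.$$
With $\varpi=|P||A||B|$, it implies $\epsilon\ell|B|<\mu/2$ and $\epsilon\ell\varpi/\gamma_0<\mu/8$.

Since $\epsilon\dot u=-v$, the variable $\xi=x+\epsilon B\tilde u$ satisfies $\dot\xi=A\xi-\epsilon AB\tilde u-\epsilon B\dot u_*$. For $V=\ell\xi^TP\xi+\epsilon^2\varpi|\tilde u|^2$,
$$\begin{aligned}\dot V&\le-\ell\gamma_0|\xi|^2+4\epsilon\ell\varpi|\xi||\tilde u|-\epsilon\varpi\mu|\tilde u|^2+C\epsilon\sqrt V|\dot u_*|\\&\le-\tfrac14\ell\gamma_0|\xi|^2-\tfrac13\epsilon\varpi\mu|\tilde u|^2+C\epsilon\sqrt V|\dot u_*|\\&\le-cV+C\epsilon\sqrt V|\dot u_*|,\end{aligned}$$
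with $c,C$ independent of $\epsilon$. Since $|x|\le C\sqrt V$, the claim follows from (2).

iii) Here $\|S\|_1=2$, $\|\rho\|_a\le2\|\dot u_*\|_a$ and $\|\chi\|_a\le16g\epsilon\|\dot u_*\|_a/\mu$. With $\eta\ge\mu/2$, inequality (14) gives $\|\tilde u\|_a\le7\epsilon\|\dot u_*\|_a/\mu$. It follows that $\|x\|_a\le(14+16)g\epsilon^2\|\dot u_*\|_a/\mu$. $\square$

## Appendix B: Proof of Theorem 2

Bernstein's inequality [16, Ch. 11] is used in the following form. If an entire function of exponential type at most $\Omega$ is bounded by $a$ on $\mathbb R$, then its $j$th derivative is bounded there by $a\Omega^j$. By the Arzelà–Ascoli theorem, these bounds pass to pointwise limits of such functions.

**Lemma 3.** For each $r>0$ there is $k\in\mathcal I$ such that $M_k(kr)^k(2kr)^{-j}\le M_j$ for all $j\in\mathcal I$.

*Proof.* Put $m_j=M_j/M_{j-1}$ for $j>\min\mathcal I$, and $m_{\min\mathcal I}=0$. Let $k$ be the largest index with $km_k\le1/r$. It exists by log-convexity. For $j\le k$ one has $M_j\ge M_k(kr)^{k-j}$. For $j>k$ one has $m_j\ge m_{k+1}>1/(2kr)$, so $M_j\ge M_k(2kr)^{k-j}$. Both bounds imply the claim. $\square$

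*Step 1: a pulse with a small past.* Let $\varrho>0$ satisfy $10\varrho|A_0|\le1$ and $10\varrho|K|g\le1/4$. Take $k$ from Lemma 3 with $r=\varrho$, and put $\Omega=1/(2k\varrho)$. Define
$$\phi(t)=\frac{\sin\sqrt{p(t)}}{\sqrt{p(t)}},\qquad p(t)=\Omega^2t^2-t/\varrho=(\Omega t-k)^2-k^2 .$$
This is a shifted Fourier transform of the Kaiser window. It is entire of exponential type $\Omega$ and real on $\mathbb R$. There it satisfies $|\phi|\le e^k$ and $|\phi(t)|\le C_\phi/|t|$ for some $C_\phi$. Furthermore,
$$|\phi|\le1\ \text{ on }(-\infty,0],\qquad\phi(0)=1,\qquad\phi(-\theta)=0\ \text{ for some }0<\theta\le\pi^2\varrho<10\varrho .$$

*Step 2: the trim input.* Let $t_j=2^jT$ with $T\ge\max(4C_\phi,\theta)$. For signs $\varsigma_j=\pm1$, put
$$\Psi_j(t)=\sum_{i\ge j}\varsigma_i\phi(t-t_i),\qquad\Psi=\Psi_1 .$$
For any $t$, all indices but one satisfy $|t-t_i|\ge t_i/4$. The partial sums are therefore bounded by $e^k+1\le2e^k$, and Bernstein's inequality gives $|\Psi^{(i)}|\le2e^k\Omega^i$. On $(-\infty,t_j]$ one also has $|\Psi_{j+1}|\le2^{-j}$ and $|\Psi_j|\le2$.

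In the rest of this proof, transfer matrices act by causal convolution on the whole line. Let $\mathbf e\in\mathbb R^m$ be a unit vector and $E=(I+K^TH)\mathbf e$. For
$$0<a\le\Phi(\varrho/3)/\|E\|_1,\tag{17}$$
define
$$u_*=aE\dot\Psi,\qquad\xi=-\mu aH\mathbf e\dot\Psi=-\mu aH_1\mathbf e\Psi .$$
Then, for all $i\ge0$,
$$|u_*^{(i)}|\le a\|E\|_1\frac{e^k}\varrho\,\Omega^i\le M_k(k\varrho)^k\Omega^i .$$
By Lemma 3, $u_*$ is a bounded member of $\mathcal U(M)$. Direct substitution gives $\dot\xi=A_0\xi-\mu Bu_*$. With $x(0)=\xi(0)$, the state of (10) is therefore $x=x_u+\xi$.

*Step 3: hiding the signs.* On $(t_{j-1},t_j]$, or on $[0,t_1]$ when $j=1$, set $\nu=\mu aH_1\mathbf e\Psi_j$. Then $\|\nu\|_\infty\le2\mu ga$. On $[0,t_j]$, the signal $y_0=\xi+\nu$ depends only on $\varsigma_1,\dots,\varsigma_{j-1}$. The same is then true of $u$.

Let $J_j=[t_j-\theta,t_j]$. The $j$th pulse contributes to $\int_{J_j}u_*$ the vector
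$$\varsigma_ja\Big(\mathbf e+\int_{-\theta}^0K^TH_1\mathbf e\phi\,dt\Big),$$
whose norm is at least $a(1-\theta|K|g)\ge3a/4$. Later pulses contribute at most $2^{1-j}a\|E\|_1$. The input and the earlier pulses do not depend on $\varsigma_j$ or on later signs. Since $\max_\pm|v_1\pm v_2|\ge|v_2|$ for any two vectors, the signs can be chosen successively so that
$$\liminf_{j\to\infty}\Big|\int_{J_j}(u-u_*)\Big|\ge\frac{3a}4 .\tag{18}$$

On the other hand, every solution of (10) satisfies $\mu(u-u_*)=W(\dot x-A_0x)$. Since $\theta|A_0|\le1$,
$$\limsup_{j\to\infty}\Big|\int_{J_j}(u-u_*)\Big|\le\frac{3|W|}\mu\|x\|_a .\tag{19}$$

*Step 4: choice of parameters.* Both values of $\varrho$ below meet the conditions of Step 1 when $r_0$ is small.

For i), take $\varrho=3r$ and $a=\Phi(r)/\max(\|E\|_1,2\mu g)$. Then (17) holds and $\|\nu\|_\infty\le\Phi(r)$. Inequalities (18) and (19) give $\|x\|_a\ge\mu a/(4|W|)$. Since $\theta<30r$, inequality (18) also gives $\|u-u_*\|_a\ge a/(40r)$.

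For ii), take $\varrho=r/(80\mu g)$ and equality in (17). Removing the noise changes $\int_{J_j}u$, in the upper limit, by at most $\theta\cdot2\mu ga/r\le a/4$. The noise-free solution thus satisfies (18) with $a/2$ in place of $3a/4$. By (19), it has $\|x\|_a\ge\mu a/(6|W|)\ge\Phi(cr)$. $\square$

## Appendix C: Proof of Theorem 3

The following standard facts are used. Uniform laws on cubes are log-concave. Log-concavity is preserved by affine images, weak limits and conditioning on convex sets of positive probability. A nondegenerate log-concave law on $\mathbb R$ has a log-concave density [17]. If its variance is $1$, this density is at most $1$ [18, Lemma 5.5].

Put $\kappa=\bar\mu/\mu$ and $p=1/(4\lceil\log33/\log\kappa\rceil)$.

**Lemma 4.** For every real log-concave random variable $Z$ there is $z\in\mathbb R$ such that $Z$ lies in the closed segment between $z$ and $\kappa z$ with probability at least $p$.

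*Proof.* If $Z$ is constant, take $z=Z$. Otherwise scale to unit variance. Then $\mathbb P(|Z|<1/8)\le1/4$, and Chebyshev's inequality gives $\mathbb P(|Z-\mathbb EZ|>2)\le1/4$. With $\beta=\max(1/8,|\mathbb EZ|-2)$, it follows that $\beta\le|Z|\le\beta+4\le33\beta$ with probability at least $1/2$. This set is covered by $1/(2p)$ segments of the required form. $\square$

*Step 1: a cube of trim inputs.* Take $k$ from Lemma 3 with $r=\tau$. Put $q=13k$ and $a=M_k(k\tau)^k$. The function $\psi(t)=(\sin(\pi t)/(\pi t))^2$ has exponential type $2\pi$, and $\sum_{j\in\mathbb Z}\psi(t-j)=1$. For $\lambda$ in the compact cube $\mathcal K_0=[-1,1]^{\mathbb N}$, define
$$u_*^\lambda(t)=a\sum_{j\ge1}\lambda_j\,\psi\Big(\frac t{q\tau}-j\Big).$$
The partial sums are bounded by $a$ and have type at most $2\pi/(q\tau)<1/(2k\tau)$. By Bernstein's inequality and Lemma 3, $u_*^\lambda\in\mathcal U(M)$.

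Give $\mathcal K_0$ the product of uniform probability measures. Each
$$U_i(\lambda)=\int_{i\tau}^{(i+1)\tau}u_*^\lambda\,dt$$
is a linear form with summable coefficients. It is therefore continuous and a uniform limit of its finite truncations. Hence every vector $(U_0,\dots,U_i)$ has a log-concave law.

*Step 2: construction of the samples.* Start with $x_0=0$. Suppose that numbers $x_0,\dots,x_i$ have been chosen. Suppose also that a set $\mathcal K_i$ with $\mathbb P(\mathcal K_i)\ge p^i$ has been defined by closed interval constraints on $U_0,\dots,U_{i-1}$.

Given these samples, the controller selects $u$ on the next interval. Put
$$Z_i(\lambda)=\int_{i\tau}^{(i+1)\tau}u\,dt-U_i(\lambda).$$
Conditioned on $\mathcal K_i$, this variable is log-concave. Choose $z_i$ by Lemma 4, and set
$$x_{i+1}=x_i+\bar\mu z_i,\qquad\mathcal K_{i+1}=\{\lambda\in\mathcal K_i:\ Z_i(\lambda)\text{ lies between }z_i\text{ and }\kappa z_i\}.$$
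Then $\mathbb P(\mathcal K_{i+1})\ge p^{i+1}$.

The nested nonempty compact sets $\mathcal K_i$ have a common point $\lambda^*$. Take $u_*=u_*^{\lambda^*}$. On $[i\tau,(i+1)\tau)$ take $b=\bar\mu z_i/Z_i(\lambda^*)\in[\mu,\bar\mu]$, or $b=\mu$ if $z_i=0$. By induction, the closed-loop solution of (11) satisfies $x(i\tau)=x_i$ for all $i$.

*Step 3: comparison of volumes.* Assume that $\|x\|_a$ is finite, and let $\delta>\|x\|_a$. Choose $j_0\ge1$ with $|x_i|\le\delta$ for $i\ge j_0q$. For these $i$ and all $\lambda\in\mathcal K_{i+1}$,
$$|Z_i(\lambda)|\le\kappa|z_i|=|x_{i+1}-x_i|/\mu\le2\delta/\mu .$$
Thus, on $\mathcal K_{(j_0+d)q}$, each of the $d$ numbers
$$\frac{U_{jq}(\lambda)}{a\tau}=\sum_{l\ge1}T_{jl}\lambda_l,\qquad T_{jl}=q\int_0^{1/q}\psi(t+j-l)\,dt,\qquad j_0\le j<j_0+d,$$
lies in a fixed interval of length $4\delta/(\mu a\tau)$.

The entries $T_{jl}$ are nonnegative, each row sums to at most $1$, and $T_{jj}\ge\psi(1/13)>3/4$. By Gershgorin's theorem, the principal block with indices $j_0,\dots,j_0+d-1$ has determinant at least $2^{-d}$ in modulus. The corresponding coordinates of $\lambda$ have joint density $2^{-d}$ and are independent of the others. Conditioning on the others gives
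$$p^{(j_0+d)q}\le\mathbb P\big(\mathcal K_{(j_0+d)q}\big)\le\Big(\frac{4\delta}{\mu a\tau}\Big)^d .$$
Taking $d$th roots and letting $d\to\infty$ yields
$$\delta\ge\frac\mu4\,\tau M_k\big(kp^{13}\tau\big)^k\ge\frac\mu4\,\Phi(p^{13}\tau).$$
Since $\delta>\|x\|_a$ was arbitrary, the theorem holds with $c=p^{13}$. $\square$

## References

[1] Q. Quan, G. Du and K.-Y. Cai, "Additive-state-decomposition dynamic inversion stabilized control for a class of uncertain MIMO systems," arXiv:1211.6821, 2012.

[2] J. Teo, J. P. How and E. Lavretsky, "Proportional-integral controllers for minimum-phase nonaffine-in-control systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] C. Zhao and L. Guo, "Extended PID control of nonlinear uncertain systems," arXiv:1901.00973, 2019.

[4] C. Zhao, "Exact PID and PI gain regions for uncertain non-affine MIMO systems," arXiv:2609.11130, 2026.

[5] E. Sariyildiz, R. Oboe and K. Ohnishi, "Disturbance observer-based robust control and its applications: 35th anniversary overview," arXiv:1902.09032, 2019.

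[6] Y. Joo, G. Park, J. Back and H. Shim, "Embedding internal model in disturbance observer with robust stability," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[7] W. Ha and J. Back, "An output feedback stabilizer for MIMO nonlinear systems with uncertain input gain: Nonlinear nominal model," arXiv:1903.07290, 2019.

[8] G. Kim and H. Shim, "Determination of bandwidth of Q-filter in disturbance observers to guarantee transient and steady state performance under measurement noise," arXiv:2507.02981, 2025.

[9] D. Astolfi, L. Praly and L. Marconi, "Nonlinear robust periodic output regulation of minimum phase systems," *Math. Control Signals Syst.*, vol. 34, 2022.

[10] A. Levant, M. Livne and X. Yu, "Sliding-mode-based differentiation and its application," in *Proc. IFAC World Congress*, 2017.

[11] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

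[12] M. Zapf, B. Andritsch, L. Fridman and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863, 2026.

[13] R. R. Akopyan, V. V. Arestov and V. G. Timofeev, "Stechkin's problem on the approximation of the differentiation operator in the uniform norm on the half-line," *Math. Notes*, vol. 115, pp. 853–867, 2024.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] J. Ding, Y. Peres, G. Ranade and A. Zhai, "When multiplicative noise stymies control," *Ann. Appl. Probab.*, vol. 29, 2019.

[16] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[17] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[18] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.
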